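\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\val}{val}

\begin{document}

\title{The Strong Converse Fails for Distributed Lossy Coding of Memoryless Sources with Continuous Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\subsection*{\centering Abstract}
\textit{Elkayam and Feder showed that average and maximum distortion agree when a sphere packing optimal source is sent optimally over a channel with the strong converse property, and they asked about correlated sources in networks. We show that in a network the distortion need not concentrate, even with an i.i.d.\ source, a bounded per-letter distortion measure and noiseless links. For all $0<\eta<\epsilon<1$ we construct a problem with four encoders, finite source and reproduction alphabets, and continuous observations. At a certain rate, and at every block length, all codes have average distortion at least $\epsilon-\eta$, while one code has zero distortion with probability at least $1-\epsilon$. Thus the strong converse fails. Two encoders suffice if the decoder has side information and all alphabets may be infinite. In an explicit example with four encoders and continuous observations, one ternary symbol per block passed between two encoders changes the rate distortion region. For finite observation alphabets we do not decide the strong converse. We prove that with four encoders it cannot hold uniformly in their size, and that its exponential form would imply exponential parallel repetition for all finite multiplayer games.}

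\section{Introduction}

Shannon's rate distortion theorem \cite{shannon} has a strong converse. Below the rate distortion function, the probability of meeting the distortion level tends to zero, and this remains true on abstract alphabets \cite{kieffer}. A code therefore cannot buy a lower distortion on some blocks by accepting failure on the others.

Elkayam and Feder \cite{ef}, extending a separation theorem of Agarwal, Mitter and Sahai \cite{ams}, work with a form of this property that they call sphere packing optimality. Every discrete memoryless source has it. They deduce that over a channel with the strong converse property, the \textbf{average} and the \textbf{maximum} distortion of an optimal scheme agree. Correlated sources in networks are among the problems they leave open.

The basic network of this kind is distributed lossy source coding \cite{berger,wa}. Several encoders see correlated observations of a source and describe them separately to one decoder. Separation holds over independent memoryless links \cite{tian}, so we take the links to be noiseless. The rate distortion region is unknown in general. Strong converses have been proved for coding with a helper \cite{agk}, for the Wyner--Ziv problem \cite{oohama,watanabe}, for networks in which one terminal sees everything \cite{gu}, and for interactive problems with two terminals \cite{tw,hws}. Some of the methods cover continuous alphabets \cite{lhv}. For networks with independent messages, Kosut and Kliewer \cite{kk} relate strong converses to edge removal properties, which say that a link of vanishing rate is worthless. To our knowledge, no memoryless distributed source coding problem with fixed-length codes and bounded per-letter distortion was known to violate the strong converse.

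Our approach goes through games. Raz \cite{raz} proved that if two players cannot win a game with certainty, then their chance of winning $n$ independent copies decays exponentially. His exponent depends only on the value of the game and on the number of answers. Feige and Verbitsky \cite{fv} showed that the dependence on the number of answers is needed. With more players, Verbitsky \cite{verbitsky} proved decay for each finite game, and exponential decay has been a long-standing question \cite{dhvy}. Decay can fail if non-signaling strategies are allowed \cite{hy}. All strategies in this paper are classical.

We first prove a lemma that turns any game into a distributed source coding problem. With the construction of \cite{fv}, it gives a counterexample to the strong converse with two encoders, side information and an infinite reproduction alphabet (Theorem~\ref{th:two}). The main result, Theorem~\ref{th:four}, has four encoders and no side information, and only the observations are continuous. The gap in rate can be any factor (Theorem~\ref{th:gap}). We then give an explicit example in which edge removal also fails, and whose quantized versions limit any strong converse for finite alphabets (Theorem~\ref{th:explicit}). The strong converse for a fixed problem with finite observation alphabets is not settled here.

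\section{Preliminaries}

\subsection{Notation}

Logarithms are to base 2. The index $i$ runs over encoders or players, and $s,t$ run over positions in a block of length $n$. We write $e(y)=\exp(2\pi\sqrt{-1}\,y)$. All spaces are standard Borel and all maps are measurable, so each observation below can be stored in one real number.

\subsection{Definitions}

\begin{definition}[Distributed source coding problem]
A problem with $L$ encoders consists of a random vector $(S,X_1,\dots,X_L)$, a reproduction alphabet, and a bounded distortion measure $d(S,\hat S)\ge0$. The vector is drawn independently at $n$ positions. In a code of rate $R$, encoder $i$ maps $X_i^n$ to a message $M_i$ with at most $2^{nR}$ values, and the decoder maps the messages to $\hat S^n$. The instantaneous distortion is
$$D=\frac1n\sum_{t=1}^n d(S_t,\hat S_t).$$
In a problem with side information the vector has a further component $Y$, and the decoder also sees $Y^n$. A problem has a \textbf{finite target} if $S$ and $\hat S$ take finitely many values and there is no side information.
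\end{definition}

\begin{definition}[Strong converse]
The rate distortion region is the closure of the set of pairs $(R,\Delta)$ for which some sequence of codes of rate $R$ has $\Pr\{D>\Delta\}\to0$. The \textbf{strong converse} holds if, for each $(R,\Delta)$ outside the region, every sequence of codes of rate $R$ has $\Pr\{D\le\Delta\}\to0$. The \textbf{exponential strong converse} holds if this decay is exponential in $n$.
\end{definition}

\subsection{Game Notation}

\begin{definition}[Game]
A game $G$ with $L$ players consists of a random vector $(H,Q_1,\dots,Q_L)$, countable answer sets $\cZ_i$ with at least two elements each, and a predicate $V(H,z_1,\dots,z_L)\in\{0,1\}$. Player $i$ sees only the question $Q_i$ and answers $z_i\in\cZ_i$. The players win if $V=1$. The value $\val(G)$ is the supremum of their winning probability. The game is finite if all its alphabets are finite.
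\end{definition}

Randomness independent of $(H,Q_1,\dots,Q_L)$ does not raise the value, since it can be fixed at a favorable outcome.

\begin{definition}[Persistent game]
In the repeated game $G^n$ there are $n$ independent copies of $G$, and each player sees all $n$ of its questions before answering. We call $G$ \textbf{$\gamma$-persistent} if, for every $n$, some strategy wins all $n$ copies with probability at least $\gamma$.
\end{definition}

We will need the random graph of Feige and Verbitsky \cite{fv}, in a form that serves all block lengths at once. Given positive integers $J_n$, divide $[0,1)$ into $nJ_n$ equal cells. A \textbf{label of level $n$} is an $n$-tuple of these cells. It \textbf{covers} $x$ if $x$ lies in one of its cells, which for uniform $x$ has probability at most $1/J_n$. Let $\cA$ be the countable set of all labels.

\begin{lemma}\label{lem:graph}
Let $0<\gamma<\gamma+\delta<1$. There are integers $J_n$ and a set $\cE\subset\cA\times\cA$ such that:
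\begin{itemize}
\item[(a)] For each $n$, at least a fraction $\gamma$ of the pairs of labels of level $n$ lie in $\cE$.
\item[(b)] If $p,p':\cA\to[0,1]$ each have total mass at most $1$, and are at most $1/J_n$ on every label of level $n$, then
$$\sum_{(a,b)\in\cE}p(a)p'(b)\le\gamma+2\delta .$$
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:graph}.
\end{proof}

\section{Source Coding Lemma}

In a game nobody can revise the answers after seeing them all, whereas a decoder sees all the messages. We use the rate limit to take this freedom away. Each possible answer gets a long random password, and an encoder has room for about one password per position.

Given a game $G$ and an integer $\ell\ge1$, define the problem $\cP(G,\ell)$ as follows. Let $K_i=(K_i(z))_{z\in\cZ_i}$ be tables of uniform $\ell$-bit strings, all independent of each other and of the game. Put
$$X_i=(Q_i,K_i),\qquad S=(H,K_1,\dots,K_L).$$
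A reproduction is a list $\hat S=(z_1,k_1,\dots,z_L,k_L)$ of answers and $\ell$-bit strings, and
$$d(S,\hat S)=\begin{cases}1-V(H,z_1,\dots,z_L)&\text{if }k_i=K_i(z_i)\text{ for all }i,\\ L+1&\text{otherwise.}\end{cases}$$
If $H$ and the answers take finitely many values, this problem has a finite target.

\begin{lemma}[Source coding lemma]\label{lem:embed}
The following hold in $\cP(G,\ell)$ for every $n$.
\begin{itemize}
\item[(a)] Even if the decoder is given all the questions, every code of rate $R$ satisfies
\begin{equation}\label{eq:conv}
\E(D)\ge1-\val(G)-L\Big(\frac{R+2}{\ell}-1\Big).
\end{equation}
The same lower bound holds for $\Delta$ at every point $(R,\Delta)$ of the rate distortion region.
\item[(b)] Every strategy for $G^n$ gives a code in which $D$ is the fraction of lost copies. Its rate is $\ell+r$ if $r$ is an integer with $|\cZ_i|\le2^r$ for all $i$. Its rate is $\ell$ if the decoder has the questions as side information.
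\end{itemize}
\end{lemma}

\begin{proof}
For (b), encoder $i$ sends its answer at each position together with the password of that answer. A decoder that knows the questions computes the answers itself.

For (a), consider the conditional law of the password $K_{i,t}(z)$ given $(Q_i^n,M_i)$. Let $\pi_{i,t}(z)$ be its largest atom and $\Gamma_{i,t}(z)$ its divergence from the uniform law. Both are functions of $X_i^n$. We have
\begin{equation}\label{eq:budget}
\Gamma_{i,t}(z)\overset{(i)}{\ge}\ell\,\pi_{i,t}(z)-1,\qquad
\sum_{t,z}\E\,\Gamma_{i,t}(z)=\sum_{t,z}I(K_{i,t}(z);M_i\mid Q_i^n)\overset{(ii)}{\le}nR,
\end{equation}
where $(i)$ is Fano's inequality and $(ii)$ holds because the passwords are independent given $Q_i^n$.

Let $z^*_{i,t}$ be the first maximizer of $\pi_{i,t}$ in a fixed enumeration of $\cZ_i$. It exists almost surely even for infinite $\cZ_i$: by \eqref{eq:budget} and Pinsker's inequality, $\pi_{i,t}(z)$ tends to its least possible value $2^{-\ell}$ along the enumeration. Put
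$$W_{i,t}=\pi_{i,t}(z^*_{i,t})+\sup_{z\ne z^*_{i,t}}\pi_{i,t}(z),\qquad V_t^*=V(H_t,z^*_{1,t},\dots,z^*_{L,t}).$$
Then
\begin{equation}\label{eq:two}
\frac1n\sum_t\E(W_{i,t})\le\frac{R+2}{\ell},\qquad \E(V_t^*)\le\val(G).
\end{equation}
The first bound follows from \eqref{eq:budget}. For the second, fix all passwords and all questions outside position $t$. Then $z^*_{i,t}$ is a function of $Q_{i,t}$ alone, so these answers form a strategy for $G$.

Now condition on $H^n$, all questions and all messages. This determines the decoder's output $(z_1,k_1,\dots,z_L,k_L)$ at position $t$. By the independence of the tables, the conditional law of $K_i^n$ is still its law given $(Q_i^n,M_i)$. Hence the conditional probability $\pi$ that all $L$ passwords are right satisfies $\pi\le\pi_{i,t}(z_i)$ for every $i$. The conditional mean distortion at position $t$ is
$$\bar d_t=L(1-\pi)+1-\pi V(H_t,z_1,\dots,z_L).$$
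We claim that
\begin{equation}\label{eq:point}
\bar d_t\ge1-V_t^*+\sum_{i=1}^L(1-W_{i,t}).
\end{equation}
We always have $W_{i,t}\ge\pi$, which proves \eqref{eq:point} when $z_i=z^*_{i,t}$ for all $i$. If $z_j\ne z^*_{j,t}$ for some $j$, then $W_{j,t}\ge2\pi$. The right side of \eqref{eq:point} is then at most $(L+1)(1-\pi)\le\bar d_t$. Averaging \eqref{eq:point} and using \eqref{eq:two} gives \eqref{eq:conv}.

Since $d$ is bounded, $\Pr\{D>\Delta\}\to0$ implies $\limsup\E(D)\le\Delta$. The bound is continuous in $R$, so it holds on the closed region.
\end{proof}

\section{Counterexamples to the Strong Converse}

In this section $x,y$ are independent and uniform on $[0,1)$, the set $\cE$ is that of Lemma~\ref{lem:graph}, and
$$\Omega(x,y)=\{(a,b)\in\cE:\ a\text{ covers }x,\ b\text{ covers }y\}.$$

\subsection{Two encoders with side information}

\begin{theorem}[Infinite reproduction alphabet]\label{th:two}
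Let $0<\eta<\epsilon<1$. There is a problem with two encoders, independent observations, side information and a countable reproduction alphabet, and there is a rate $R$, such that for every $n$:
\begin{itemize}
\item[(a)] Every code of rate $R$ has $\E(D)\ge\epsilon-\eta$.
\item[(b)] Some code of rate $R$ has $D\le1$ always and $\Pr\{D=0\}\ge1-\epsilon$.
\end{itemize}
Every $(R,\Delta)$ with $\Delta<\epsilon-\eta$ lies outside the rate distortion region, so the strong converse fails.
\end{theorem}

\begin{proof}
Take $\gamma=1-\epsilon$ and $\delta=\eta/4$. The questions are $x$ and $y$, and $H=(x,y)$. The players answer with labels $a,b$ and win if $(a,b)\in\Omega(x,y)$.

For a given strategy, let $p(a)$ be the probability that player 1 answers $a$ and $a$ covers $x$. Define $p'$ likewise for player 2. The winning probability is $\sum_\cE p(a)p'(b)\le\gamma+\eta/2$.

In $G^n$, player 1 answers at every position with the label of level $n$ that lists the cells of $x_1,\dots,x_n$. Player 2 does the same with $y_1,\dots,y_n$. The two labels are independent and uniform, and all copies are won if they form a pair in $\cE$. So the game is $\gamma$-persistent. Apply Lemma~\ref{lem:embed} with $Y=(x,y)$ and $R=\ell\ge8/\eta$.
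\end{proof}

\subsection{Four encoders with a finite target}

By Raz's theorem, the long answers in this game cannot be avoided with two players. We shorten them by adding two players who know both $x$ and $y$. One holds authentication keys, in the manner of \cite{wc}. The other holds the matching tags, but only for the pairs in $\Omega(x,y)$. The result is a long code test, and its Fourier analysis follows the style of \cite{bgs,hk}.

\begin{lemma}[Persistent game with short answers]\label{lem:game}
For all $\gamma\in(0,1)$ and $\eta>0$ there is a $\gamma$-persistent game with four players and $\val(G)\le\gamma+\eta$, in which $H$ and the answers take finitely many values.
\end{lemma}

\begin{proof}
Fix a small $\delta>0$, a large integer $h$ and a prime $q\ge h^6$. Let $\F$ be the field with $q$ elements. Besides $x$ and $y$, draw independently and uniformly
$$\varphi,\psi\in\F^{\cA},\qquad \xi,\mu,\nu\in\F^{\cE},\qquad H=(c_0,c_1,c_2)\in\F^3 .$$
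For $(a,b)\in\Omega(x,y)$ put
\begin{equation}\label{eq:tag}
\chi(a,b)=\xi(a,b)+\mu(a,b)\big(\varphi(a)+c_1\big)+\nu(a,b)\big(\psi(b)+c_2\big)+c_0,
\end{equation}
and put $\chi=0$ elsewhere. The questions are
$$Q_1=(x,\varphi),\quad Q_2=(y,\psi),\quad Q_3=(x,y,\xi,\mu,\nu),\quad Q_4=(x,y,\chi).$$
Players 1, 2 and 4 answer $z_1,z_2,z_4\in\F$, and player 3 answers $(u,v,w)\in\F^3$. They win if
$$z_4=u+v(z_1+c_1)+w(z_2+c_2)+c_0 .$$

\emph{Step 1: persistence.} In $G^n$, let $a$ and $b$ list the cells of $x_1,\dots,x_n$ and of $y_1,\dots,y_n$, as before. Player 1 knows $a$, player 2 knows $b$, and the others know both. With probability at least $\gamma$ we have $(a,b)\in\cE$, and then $(a,b)\in\Omega(x_t,y_t)$ for every $t$. By \eqref{eq:tag}, the answers $\varphi_t(a)$, $\psi_t(b)$, $(\xi_t,\mu_t,\nu_t)(a,b)$ and $\chi_t(a,b)$ win every copy.

\emph{Step 2: the winning probability for fixed $x,y$.} Fix a strategy for one copy, fix $x,y$, and write $\Omega=\Omega(x,y)$. Let $f_1(\varphi)$, $f_2(\psi)$, $f_4(\chi)$ be the answers of players 1, 2, 4. Define
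$$s_1(a)=\Big(\sum_{z\in\F}\Pr\{\varphi(a)-f_1(\varphi)=z\}^2\Big)^{1/2},$$
and define $s_2(b)$ likewise from $f_2$. Note that $s_1$ depends only on $x$, and $s_2$ only on $y$. We show that
\begin{equation}\label{eq:sound}
\Pr\{\text{win}\mid x,y\}\le q^{-1}+q^{-1/2}+\sup_{(a,b)\in\Omega}s_1(a)s_2(b),
\end{equation}
where an empty supremum is $0$.

Write $e_q(z)=e(z/q)$. The winning probability is $q^{-1}\sum_{k\in\F}T_k$, where
$$T_k=\E\,e_q\big(k[f_4-u-v(f_1+c_1)-w(f_2+c_2)-c_0]\big).$$
Here $T_0=1$. Fix $k\ne0$. For each constant pair $(v,w)\in\F^2$ let
$$\Phi_{v,w}=\E\Big[e_q\big(k[f_4-v(f_1+c_1)-w(f_2+c_2)-c_0]\big)\,\Big|\,\xi,\mu,\nu\Big].$$
The answer of player 3 is a function of $(\xi,\mu,\nu)$, so
\begin{equation}\label{eq:Tk}
|T_k|^2\le\Big(\E\max_{v,w}|\Phi_{v,w}|\Big)^2\le\sum_{v,w}\E|\Phi_{v,w}|^2 .
\end{equation}

The characters of the compact group $\F^\Omega$ are $e_q(\alpha\cdot\chi)$, where $\alpha:\Omega\to\F$ has finite support. Let $F(\alpha)$ be the Fourier coefficients of $e_q(kf_4)$, so that $\sum_\alpha|F(\alpha)|^2=1$. Write $\sigma(\cdot)$ for the sum of the coordinates of a vector, and put
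$$\beta(a)=\sum_b\alpha(a,b)\mu(a,b),\qquad \beta'(b)=\sum_a\alpha(a,b)\nu(a,b),$$
$$g_1(\beta)=\E\,e_q\big(\beta\cdot\varphi-\sigma(\beta)f_1(\varphi)\big),\qquad g_2(\beta')=\E\,e_q\big(\beta'\cdot\psi-\sigma(\beta')f_2(\psi)\big).$$
For fixed $\mu,\nu$, the function $\xi\mapsto\Phi_{v,w}$ is a weighted average of translates of $e_q(kf_4)$. By \eqref{eq:tag}, its Fourier coefficient at $\alpha$ is
$$F(\alpha)\,g_1(\beta)\,g_2(\beta')\,\one\{\sigma(\alpha)=k,\ \sigma(\beta)=kv,\ \sigma(\beta')=kw\}.$$
The three conditions come from averaging over $c_0,c_1,c_2$. Exactly one pair $(v,w)$ satisfies the last two.

Let $A_\alpha$ and $B_\alpha$ be the two projections of the support of $\alpha$. For random $\mu,\nu$, the vectors $\beta$ and $\beta'$ are independent and uniform on $\F^{A_\alpha}$ and $\F^{B_\alpha}$. Parseval's identity turns \eqref{eq:Tk} into
\begin{equation}\label{eq:parseval}
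|T_k|^2\le\sum_{\alpha:\,\sigma(\alpha)=k}|F(\alpha)|^2\,m_1(A_\alpha)\,m_2(B_\alpha),\qquad m_j(A)=q^{-|A|}\sum_{\beta\in\F^A}|g_j(\beta)|^2 .
\end{equation}

For each $z\in\F$, the numbers $g_j(\beta)$ with $\sigma(\beta)=z$ are conjugates of distinct Fourier coefficients of $e_q(zf_j)$. Their squared moduli sum to at most $1$, so $m_j(A)\le q^{1-|A|}$. For a single label, Parseval's identity on $\F$ gives $m_j(\{a\})=s_j(a)^2$.

Since $k\ne0$, every $\alpha$ in \eqref{eq:parseval} is nonzero. If one of its projections has at least two elements, then $m_1m_2\le1/q$. Otherwise $\alpha$ is supported on one pair $(a,b)\in\Omega$, and $m_1m_2=s_1(a)^2s_2(b)^2$. This proves \eqref{eq:sound}.

\emph{Step 3: few labels have large $s_1$.} For every finite set $A$ of labels,
\begin{equation}\label{eq:list}
\sum_{a\in A}s_1(a)\le1+\frac{|A|^2}{2\sqrt q}.
\end{equation}
To see this, put $U_a=\varphi(a)-f_1(\varphi)$ and $\rho_a(z)=\Pr\{U_a=z\}/s_1(a)$. Then $0\le\rho_a\le1$, $\sum_z\rho_a(z)^2=1$ and $\E\rho_a(U_a)=s_1(a)$. Any numbers $r_a\in[0,1]$ satisfy
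$$\sum_a r_a\le1+\sum_{\{a,a'\}}r_ar_{a'},$$
where the last sum is over unordered pairs of distinct labels. Both sides are affine in each variable, so it is enough to check this on $\{0,1\}^A$. Apply it to $r_a=\rho_a(U_a)$. For $a\ne a'$ the difference $U_a-U_{a'}$ is uniform. The joint law of $(U_a,U_{a'})$ therefore has atoms at most $1/q$, and $\ell_2$ norm at most $q^{-1/2}$. By Cauchy--Schwarz, $\E(r_ar_{a'})\le q^{-1/2}$, which gives \eqref{eq:list}. The same holds for $s_2$.

\emph{Step 4: averaging over $x,y$.} Let $\tilde s_j=s_j\one\{s_j\ge2/h\}$. By \eqref{eq:list} and $q\ge h^6$, the sum of $s_j$ over any $h$ labels is less than $2$. So $\tilde s_j$ is supported on fewer than $h$ labels, and its total is at most $1+1/h$. The supremum in \eqref{eq:sound} is at most $2/h+\sum_\Omega\tilde s_1(a)\tilde s_2(b)$. The functions
$$p(a)=\frac{\E[\tilde s_1(a)\one\{a\text{ covers }x\}]}{1+1/h},\qquad p'(b)=\frac{\E[\tilde s_2(b)\one\{b\text{ covers }y\}]}{1+1/h}$$
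satisfy the assumptions of Lemma~\ref{lem:graph}(b). Since $x$ and $y$ are independent,
$$\val(G)\le q^{-1}+q^{-1/2}+\frac2h+\Big(1+\frac1h\Big)^2(\gamma+2\delta).$$
This is at most $\gamma+\eta$ for small $\delta$ and large $h$.
\end{proof}

\begin{theorem}[Failure of the strong converse, finite target]\label{th:four}
Let $0<\eta<\epsilon<1$. There is a problem with four encoders, a finite target, continuous observations and $d\in\{0,1,5\}$, and there is a rate $R$, such that for every $n$:
\begin{itemize}
\item[(a)] Every code of rate $R$ has $\E(D)\ge\epsilon-\eta$.
\item[(b)] Some code of rate $R$ has $D\le1$ always and $\Pr\{D=0\}\ge1-\epsilon$.
\end{itemize}
Every $(R,\Delta)$ with $\Delta<\epsilon-\eta$ lies outside the rate distortion region, so the strong converse fails.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:game} there is a $(1-\epsilon)$-persistent game with value at most $1-\epsilon+\eta/2$. Let its answer sets have at most $2^r$ elements. Apply Lemma~\ref{lem:embed} with $\ell\ge8(r+2)/\eta$ and $R=\ell+r$.
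\end{proof}

\begin{remark}
Here $S$ is a discrete memoryless source and the links are noiseless, so each has the property required in \cite{ef}. The code in (b) has average distortion at most $\epsilon$, which is within $\eta$ of the optimum. Yet as $\eta\to0$, the law of its distortion tends to mass $1-\epsilon$ at $0$ and mass $\epsilon$ at $1$, uniformly in $n$.
\end{remark}

\begin{remark}
Fix $n$ in Lemma~\ref{lem:game}, and keep only the level $n$ cells of $x,y$ and the level $n$ entries of the tables. The game becomes finite, its value does not increase, and Step 1 still applies to $n$ copies. The answer sets do not depend on $n$. Hence for four players no bound of Raz's form, depending only on the value, the number of answers and $n$, can tend to zero. We know of no earlier example of this.
\end{remark}

The gap can also be made as large as we like in rate.

\begin{theorem}[Unbounded gap]\label{th:gap}
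For every $\eta\in(0,1)$ there are a problem with four encoders, a finite target and continuous observations, a rate $R$, and a constant $\gamma>0$, such that for every $n$:
\begin{itemize}
\item[(a)] Every code of rate $R/\eta$ has zero distortion on an expected fraction at most $\eta$ of the positions.
\item[(b)] Some code of rate $R$ has $\Pr\{D=0\}\ge\gamma$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\tau=\eta/3$, $B=\lceil144/\eta^3\rceil$ and $\gamma=\eta/(6B^4)$. Take a $\gamma$-persistent game with $\val(G)\le2\gamma$ and at most $2^r$ answers per player. Let $\ell\ge\max\{r,2/\tau\}$ and $R=\ell+r\le2\ell$. Lemma~\ref{lem:embed}(b) gives (b).

Given a code of rate $R/\eta$, define the lists $\Lambda_{i,t}=\{z:\pi_{i,t}(z)\ge\tau\}$. By \eqref{eq:budget}, each element of a list has $\Gamma_{i,t}(z)\ge\tau\ell/2$, and so $n^{-1}\sum_t\E|\Lambda_{i,t}|\le12/\eta^2$. Choose $t$ uniformly. Zero distortion at $t$ requires one of three events.
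\begin{itemize}
\item Some output answer is outside its list, and its password is right. This has probability at most $\tau$ when we test the first such answer.
\item Some list has more than $B$ elements. By Markov's inequality this has probability at most $48/(\eta^2B)\le\eta/3$.
\item All lists have at most $B$ elements and contain a winning tuple. Choosing uniformly from each nonempty list is a randomized strategy for $G$, so this has probability at most $B^4\val(G)\le\eta/3$.
\end{itemize}
The three bounds add up to $\eta$.
\end{proof}

\section{The Finite Alphabet Case}

We now give an explicit game with a precision parameter $m\in\{1,2,\dots,\infty\}$. Let $\cR_m=\Z/3^m\Z$, and let $\cR_\infty$ be the ring of $3$-adic integers. A uniform element of $\cR_m$ is a string of $m$ fair ternary digits.

Draw independently $v=(v_1,v_2)$ and $w=(w_1,w_2)$, uniform on $\cR_m^2$, and $\theta$, uniform on the elements of $\cR_m$ congruent to $2$ modulo $3$. The game $G_m$ has
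$$Q_1=(\theta,v),\quad Q_2=(\theta,w),\quad Q_3=(\theta,v+w),\quad Q_4=(\theta,v+\theta w),\qquad H=v_1w_2\bmod3 .$$
The answers lie in $\Z/81\Z$, and the players win if
$$27H-z_1-z_2-z_3-z_4\in\{0,1,2,3\}\pmod{81}.$$
So they must produce approximate additive shares of a product, as in the multiplication of shared secrets \cite{bgw}. They cannot do this reliably.

\begin{lemma}\label{lem:explicit}
For every $m\le\infty$, $\val(G_m)\le299/300$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:explicit}.
\end{proof}

They can, however, multiply a factor from one copy by a factor from another, provided that the two copies have different $\theta$. Let $\cP_m=\cP(G_m,\ell)$ with $\ell=21600$, and let $R=\ell+7$. These problems have four encoders and share one finite target and one distortion measure. For finite $m$, each observation alphabet has size $C\cdot27^m$, with $C$ independent of $m$.

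\begin{theorem}[Explicit example]\label{th:explicit}
The following hold for codes of rate $R$ in $\cP_m$, for every $n$.
\begin{itemize}
\item[(a)] For every $m\le\infty$, every code has $\E(D)\ge1/600$, and $(R,0)$ lies outside the rate distortion region.
\item[(b)] For finite $m$, put $N=3^{m-1}$. Some code has $\Pr\{D=0\}\ge3^{-n/N-\sqrt n}$. If $n^2\le N$, some code has $\Pr\{D=0\}\ge1/6$.
\item[(c)] For $m=\infty$, some code has $\Pr\{D=0\}\ge1/3$. If encoder 2 may first send encoder 1 a single ternary symbol for the whole block, then $D=0$ is achievable with probability one.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) follows from Lemmas~\ref{lem:embed} and~\ref{lem:explicit}, since $1/300-36/21600=1/600$.

Take positions $s,t$ with $\theta_s\ne\theta_t$. Write $(a,b,\theta)=(v_{1,s},w_{1,s},\theta_s)$ and $(a',b',\theta')=(v_{2,t},w_{2,t},\theta_t)$. Expanding the right side verifies the identity
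\begin{equation}\label{eq:identity}
(\theta'-\theta)\,ab'=(\theta-1)\,aa'+\theta(1-\theta')\,bb'-\theta(a+b)(a'+b')+(a+\theta b)(a'+\theta'b').
\end{equation}
Player $i$ knows the $i$th term on the right. Write $\theta'-\theta=3^ju$, with $j<m$ and $u$ a unit. All players know the additive map
$$\cR_m\to\mathbb R/\Z,\qquad z\mapsto\frac{u^{-1}z\bmod3^{j+1}}{3^{j+1}}.$$
Applying it to \eqref{eq:identity} expresses $(v_{1,s}w_{2,t}\bmod3)/3$, modulo $1$, as a sum of four numbers, one known to each player.

Let $B$ be a set of positions with distinct values of $\theta$, and let $\rho_B=\sum_{t\in B}w_{2,t}\bmod3$. For $s\in B$,
$$H_s=v_{1,s}\,\rho_B-\sum_{t\in B\setminus\{s\}}v_{1,s}w_{2,t}\pmod 3 .$$
Suppose that $\rho_B=0$, or that player 1 has been told $\rho_B$. The players then obtain numbers $y_i\in[0,1)$ with $y_1+\dots+y_4=H_s/3$ modulo $1$. They answer $z_i=\lfloor81y_i\rfloor$. The rounding errors $81y_i-z_i$ add up to an integer in $[0,4)$, so every copy in $B$ is won.

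For $m=\infty$ the values $\theta_t$ are almost surely distinct, and we take $B$ to be the whole block. The symbol $\rho_B$ is uniform and is known to player 2. With Lemma~\ref{lem:embed}(b), this proves (c).

For finite $m$, $\theta$ takes $N$ values. Let $g$ be the largest number of times that one value occurs. Using only $\theta^n$, split the block into $g$ nonempty sets, each with distinct values of $\theta$. Given $\theta^n$, all the sums $\rho_B$ vanish with probability $3^{-g}$. The variances of the $N$ occurrence counts add up to at most $n$, so $\E(g)\le n/N+\sqrt n$. Jensen's inequality gives the first bound in (b). If $n^2\le N$, then $\Pr\{g=1\}\ge1/2$, which gives the second.
\end{proof}

\begin{remark}
Part (b) limits every strong converse for finite alphabets. Let $|\mathcal X|$ be the size of an observation alphabet. With the target, the rate and the distance from the region all fixed or bounded, the probability of success can stay above $1/6$ up to block lengths of order $|\mathcal X|^{1/6}$. Its exponent is at most of order $|\mathcal X|^{-1/3}$.
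\end{remark}

\begin{remark}
A link that carries one ternary symbol per block is a general channel in the sense of \cite{ef}. It has capacity zero and the strong converse property, and so does a link that carries nothing. By (a) and (c), these two links give different optimal distortions. So for correlated memoryless sources on general alphabets, edge removal fails, and the capacities of the links do not determine what the network can do.
\end{remark}

Lemma~\ref{lem:embed} also shows what a positive answer for finite alphabets would have to contain.

\begin{theorem}[Reduction from parallel repetition]\label{th:reduction}
Suppose that the exponential strong converse holds for all problems with $L$ encoders in which every alphabet is finite. Then for every finite game $G$ with $L$ players and $\val(G)<1$, the best probability of winning all copies of $G^n$ decays exponentially in $n$.
\end{theorem}

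\begin{proof}
Let the answer sets have at most $2^r$ elements, and take $\ell>L(r+2)/(1-\val(G))$. All alphabets of $\cP(G,\ell)$ are finite. By Lemma~\ref{lem:embed}(a), the point $(\ell+r,0)$ lies outside its region. By Lemma~\ref{lem:embed}(b), optimal strategies for $G^n$ give codes of rate $\ell+r$ for which $\Pr\{D=0\}$ is the probability of winning all copies.
\end{proof}

\section{Further Research}

The results above leave several questions open.
\begin{itemize}
\item Finite alphabets: does the strong converse hold for each fixed problem with finite observation alphabets?
\item Fewer encoders: can it fail with a finite target and only two or three encoders?
\item Regular sources: the observations in our four-encoder examples have a singular joint law. Does a joint density restore the strong converse?
\end{itemize}

\appendices

\section{Proof of Lemma \ref{lem:graph}}\label{app:graph}

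Put $\gamma'=\gamma+\delta$ and $\delta_n=\delta2^{-n}$. The set $\cE$ will contain only pairs of labels of equal level.

Fix $n$ and write $J=J_n$. Put each pair of labels of level $n$ in $\cE$ independently with probability $\gamma'$. For sets $A,B$ of at most $J$ such labels, Hoeffding's inequality gives
$$\Pr\Big\{\big|\,|\cE\cap(A\times B)|-\gamma'|A||B|\,\big|>\delta_nJ^2\Big\}\le2\exp(-2\delta_n^2J^2).$$
There are at most $((nJ)^n+1)^{2J}$ pairs $(A,B)$. For large $J$ the union bound is below $1$, and we fix an outcome in which none of these deviations occurs.

Consider the functions on the labels of level $n$ with values in $[0,1/J]$ and total mass at most $1$. They form a polytope whose vertices are $\one_A/J$ with $|A|\le J$. By bilinearity, any two such functions satisfy
$$\Big|\sum_{a,b}\big(\one_\cE(a,b)-\gamma'\big)p(a)p'(b)\Big|\le\delta_n .$$
Taking $p$ and $p'$ uniform proves (a). For (b), let $P_n$ and $P_n'$ be the masses of $p$ and $p'$ on level $n$. The sum in (b) is at most $\sum_n(\gamma'P_nP_n'+\delta_n)\le\gamma'+\delta$. \hfill$\square$

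\section{Proof of Lemma \ref{lem:explicit}}\label{app:explicit}

The proof is a simple case of the symmetry argument of quadratic Fourier analysis \cite{gt}. Norms are $L^2$ norms for the uniform measure. The continuous characters $\chi$ of the compact group $\cR_m^2$ take values in the roots of unity of $3$-power order. Thus $\chi^\theta$ is defined also for $m=\infty$, and $\chi(\theta w)=\chi(w)^\theta$.

Fix $\theta$, and suppose that some strategy loses with conditional probability at most $1/300$. Let $f_i=e(z_i/81)$, viewed as a function on $\cR_m^2$, and multiply $f_2$ by the constant $e(1/54)$. On a win, the product
$$P(v,w)=f_1(v)f_2(w)f_3(v+w)f_4(v+\theta w)$$
is within $\pi/27$ of $e(v_1w_2/3)$. Hence
$$\|P-e(v_1w_2/3)\|^2\le\Big(\frac{\pi}{27}\Big)^2+\frac4{300}<\frac1{36}.$$

\emph{Step 1: derivatives are close to characters.} For $u\in\cR_m^2$ put $\partial_uf(v)=f(v+u)\overline{f(v)}$ and $\lambda_u(w)=e(u_1w_2/3)$. For every $u$, the function
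$$P(v+u,w)\overline{P(v,w)}=\partial_uf_1(v)\,\partial_uf_3(v+w)\,\partial_uf_4(v+\theta w)$$
is within $1/3$ of $\lambda_u(w)$ in norm. Their inner product therefore has modulus at least $\rho=17/18$. In terms of Fourier coefficients,
$$\sum_\chi\big|\widehat{\partial_uf_1}(\lambda_u^{-1}\chi^{\theta-1})\big|\,\big|\widehat{\partial_uf_3}(\lambda_u\chi^{-\theta})\big|\,\big|\widehat{\partial_uf_4}(\chi)\big|\ge\rho .$$
Since $\theta$ and $\theta-1$ are units, each of the three factors is a unit vector in $\ell_2$, indexed by $\chi$. By Cauchy--Schwarz, each has an entry of size at least $\rho$. If the large entries of the last two factors had different indices, the sum would be at most $2\sqrt{1-\rho^2}+1-\rho^2<0.77<\rho$.

So there are characters $\chi_{3,u}$ and $\chi_{4,u}$ with
\begin{equation}\label{eq:chars}
\chi_{3,u}\,\chi_{4,u}^{\theta}=\lambda_u,
\end{equation}
such that for $i=3,4$ the function $\partial_uf_i$ is within $\sqrt{2-2\rho}=1/3$ of a unimodular multiple of $\chi_{i,u}$.

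\emph{Step 2: multiplicativity.} We have $\partial_{u+u'}f_i(v)=\partial_uf_i(v+u')\,\partial_{u'}f_i(v)$. Hence suitable unimodular multiples of $\chi_{i,u+u'}$ and of $\chi_{i,u}\chi_{i,u'}$ are within distance $1$. For distinct characters that distance would be $\sqrt2$. Therefore $B_i(u,u')=\chi_{i,u}(u')$ is multiplicative in each argument.

\emph{Step 3: symmetry.} The function $\partial_{u'}\partial_uf_i$ is within $2/3$ of the constant $B_i(u,u')$, and it is unchanged when $u$ and $u'$ are exchanged. So the homomorphism
$$u'\mapsto B_i(u,u')/B_i(u',u)$$
takes all its values within $4/3$ of $1$. Every nontrivial subgroup of the unit circle has an element at distance at least $\sqrt3$ from $1$. Hence $B_3$ and $B_4$ are symmetric.

By \eqref{eq:chars}, $e(u_1u_2'/3)=B_3(u,u')B_4(u,u')^\theta$ is then symmetric in $u$ and $u'$. This is false for $u=(1,0)$ and $u'=(0,1)$. So for every $\theta$ the players lose with probability more than $1/300$. \hfill$\square$

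\end{document}
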